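\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LF}{\mathbf{L}_F}

\title{Proving the Expressivity of the Fuzzy Laplacian\\ by Comparing Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) are usually shown to match the Weisfeiler-Leman (WL) test by constructing, layer after layer, an encoding of the current colors that survives aggregation. Pahng and Hormoz used this strategy to prove that GNNs based on their fuzzy Laplacian are as expressive as the weak WL test for directed graphs with fuzzy edges. We give a simpler proof in which no encoding has to be chosen. Every layer is the same single exponential neuron, with weights $x$, $x^2$ and $x^3$. As $x\to\infty$, nodes of different colors have features that grow at different rates, and functions with different growth rates cannot cancel. The proof is a short induction whose only analytic input is that exponentials outgrow powers. It needs no multiset lemma, one-hot encoding, generic choice of weights or approximation theorem. One triangular linear system transfers the result exactly to ReLU and sigmoidal networks. As a supplement, we obtain a single network for all fuzzy graphs of bounded size, whatever their edge directions.
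\end{abstract}

\section{Introduction}

The expressivity of a Graph Neural Network (GNN) is commonly measured against the Weisfeiler-Leman (WL) test, which repeatedly recolors each node according to the colors around it \citep{xu,morris}. \citet{pahng} extended this comparison to graphs with fuzzy edges, whose directions vary continuously. Their main theorem (Theorem~1, stated in full in their Appendix~E) says that a GNN aggregating with the fuzzy Laplacian is as expressive as a weak form of the WL test, in which a node sees its total incoming and outgoing weight for each color.

The difficulty in such a theorem is cancellation: different neighborhoods can have the same weighted sum of features. The original proof prevents it with an auxiliary network, which at each round applies an injective update and a one-hot encoding. It then appeals to universal approximation to replace these maps by multilayer perceptrons (MLPs), leaving the control of the resulting errors to the reader. For ordinary graphs, the short proof of \citet{bravo} instead selects a weight at each layer that makes the scalar features linearly independent over $\mathbb{Q}$. This takes a separate lemma on analytic functions, and independence over $\mathbb{Q}$ is not enough when the edge weights are real.

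The key idea of this paper is to regard each feature as a function of one large parameter and to let its \emph{growth rate} stand for its color. A combination of functions with different growth rates is governed by its fastest term, whatever the real coefficients are. Different neighborhoods therefore give sums whose difference is large. Exponentiation turns a large difference into a large ratio, which is what the next layer needs. The encoding thus renews itself, and the whole network can be written down in advance. Our contributions are as follows:
\begin{itemize}
\item We prove the theorem of Pahng and Hormoz from scratch in about a page (Appendix~\ref{app:main}). The network has scalar features, uses one layer per round of the test, and has the same parameters in every layer.
\item We show that the same formula gives networks that work for infinite families, including all fuzzy graphs on at most $n$ nodes (Appendix~\ref{app:uniform}). This goes beyond the original argument, whose encoding depends on the given graphs, and is not used in the main proof.
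\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

A \emph{fuzzy graph} is a finite simple graph in which every edge $\{i,j\}$ carries angles $\theta_{ij}\in[0,\pi/2]$ and $\theta_{ji}=\pi/2-\theta_{ij}$. The two weights of the edge are $\mu_{ij}=\cos\theta_{ij}$ and $\mu_{ji}=\sin\theta_{ij}$. The \emph{fuzzy Laplacian} has entries $(\LF)_{ij}=\mu_{ij}+\mathrm{i}\mu_{ji}$ on edges and zero elsewhere. We write $N(i)$ for the set of neighbors of $i$. To compare several graphs, we work in their disjoint union.

\paragraph{The weak WL test.}
The coloring $C^{(0)}$ is constant. Given $C^{(k)}$, a node $i$ and a color $c$, let $\delta_{ic}$ be $1$ if $C^{(k)}(i)=c$ and $0$ otherwise, and put
\[
a_{ic}=\sum_{j\in N(i):\,C^{(k)}(j)=c}\mu_{ij},
\qquad
b_{ic}=\sum_{j\in N(i):\,C^{(k)}(j)=c}\mu_{ji}.
\]
The color $C^{(k+1)}(i)$ is an injective label for the pair consisting of $C^{(k)}(i)$ and the set of triples $(a_{ic},b_{ic},c)$, where $c$ ranges over the colors in $N(i)$. A color occurs in $N(i)$ exactly when $(a_{ic},b_{ic})\neq(0,0)$. Hence two nodes receive the same new color if and only if they have the same \emph{signature} $(\delta_{ic},a_{ic},b_{ic})_c$, where $c$ now ranges over all colors of round $k$.

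The test \emph{separates} two graphs at round $T$ if some color of $C^{(T)}$ occurs a different number of times in them. Each round refines the previous partition, so separation persists. Once a round leaves the partition unchanged, so do all later rounds. Thus two graphs with at most $n$ nodes each, if separated at all, are separated at round $2n$.

\paragraph{The networks.}
The theorem concerns GNNs of the form
\begin{equation}
\label{eq:gnn}
h_i^{(k+1)}=\mathrm{MLP}^{(k+1)}\Big(h_i^{(k)},\ \Re\big(\LF h^{(k)}\big)_i,\ \Im\big(\LF h^{(k)}\big)_i\Big),
\end{equation}
with real feature vectors and a constant initial feature. We take $h_i^{(0)}=1$. Any other constant, including $0$, can be turned into $1$ by one additional layer. The original statement does not fix a readout, and we embed a graph by the plain sum $\Gamma(\G)=\sum_{i\in\G}h_i^{(T)}$. Graphs with different sums also have different multisets of features, so the results hold for injective readouts as well. Nor does the statement fix an activation. We treat the exponential, ReLU, and every \emph{sigmoidal} function, meaning one with limit $0$ at $-\infty$ and $1$ at $+\infty$. The last class includes the squashing functions of \citet{hornik}, whose theorem the original proof invokes.

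\section{Formulation of a One-Neuron GNN on Fuzzy Graphs}

\subsection{Colors as growth rates}

For a real number $x$, let $\Gamma_x$ be the $T$-layer network with scalar features and the update
\begin{equation}
\label{eq:neuron}
\boxed{\;h_i^{(k+1)}=\exp\Big(x\,h_i^{(k)}+x^2\,\Re\big(\LF h^{(k)}\big)_i+x^3\,\Im\big(\LF h^{(k)}\big)_i\Big).\;}
\end{equation}
For example, after one layer a node has the feature $\exp(x+ax^2+bx^3)$, where $a$ and $b$ are its two weighted degrees. Its color after one round records the same pair $(a,b)$. If two nodes have different pairs, however close, the ratio of their features tends to $0$ or $\infty$ faster than any power of $x$. This leaves room for the factors $x$, $x^2$ and $x^3$ to keep the three inputs of the next layer apart.

\subsection{Expressivity of the network}

The same behavior persists at every depth, which gives the following form of the theorem of \citet{pahng}.

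\begin{theorem}
\label{thm:main}
Fix a finite family of fuzzy graphs and a depth $T\ge0$.
\begin{enumerate}
\item[(a)] In every network of the form \eqref{eq:gnn}, nodes with the same color at round $k$ have the same feature at layer $k$. In particular, graphs not separated at round $T$ have the same embedding.
\item[(b)] For all sufficiently large $x$, the network $\Gamma_x$ satisfies
\[
h_i^{(k)}=h_j^{(k)}\iff C^{(k)}(i)=C^{(k)}(j)
\]
for all nodes $i,j$ of the family and all $k\le T$. Moreover, two graphs of the family have different embeddings if and only if the weak WL test separates them at round $T$.
\item[(c)] The conclusions of (b) also hold for a network with scalar features whose layers all use the same one-hidden-layer MLP, with ReLU or any prescribed sigmoidal activation.
\end{enumerate}
\end{theorem}

The original statement is the case of two graphs and sufficiently large $T$. The proof is in Appendix~\ref{app:main}. In brief, if $h_c$ denotes the feature of color $c$, then the exponent in \eqref{eq:neuron} is a combination of the functions $xh_c$, $x^2h_c$ and $x^3h_c$, and its list of coefficients is precisely the signature of the node. These functions all grow at different rates, so different signatures give exponents that move apart at least linearly in $x$.

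\subsection{One network for all edge directions}

How large $x$ must be depends on the family. Since the formula \eqref{eq:neuron} itself does not, we can also choose the parameters before the graphs.

\begin{theorem}
\label{thm:uniform}
Fix $T\ge 0$. Each of the following networks gives different embeddings to exactly those pairs of graphs that the weak WL test separates at round $T$.
\begin{enumerate}
\item[(a)] On a given countable family of fuzzy graphs: the network $\Gamma_x$, for all but countably many $x$.
\item[(b)] On all fuzzy graphs with at most $n\ge2$ nodes: the networks $\Gamma_{x_1},\dots,\Gamma_{x_d}$ run in parallel, where $d=n(n-1)+1$, for almost every $(x_1,\dots,x_d)\in\mathbb{R}^d$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:uniform} contains the proof. It also shows that the size bound in (b) cannot be dropped for any continuous network with a finite-dimensional embedding.

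\section{Related Work}

The equivalence of message passing and the WL test is due to \citet{xu}, who used injective functions on multisets, and \citet{morris}, who maintained linearly independent feature vectors. Theorem~\ref{thm:main}(a) is their standard upper bound. \citet{rossi} treated directed graphs, and \citet{pahng} introduced the definitions and the theorem studied here. More recently, \citet{le} used exponential sums with generic weights to match refinement with edge labels on finite collections of graphs. See \citet{kuusisto} for a survey.

The closest constructions to ours are those with scalar features. \citet{amir} showed that one feature suffices on ordinary graphs, using universal approximation and a finite witness theorem. \citet{bravo} gave a direct proof with one neuron and one parameter per layer, and \eqref{eq:neuron} has the same shape as their network. Their induction rests on a lemma that counts the possible rational relations, applies the identity theorem, passes to Taylor coefficients, and finally isolates the dominant term of a power sum. We apply a dominant-term argument to the features themselves, which makes the other three steps unnecessary and allows real edge weights. In return, their lemma gives a single neuron for every analytic non-polynomial activation, whereas we use a hidden layer for activations other than the exponential. \citet{kojelis} obtain fixed integer weights, shared across layers, for ordinary graphs of all sizes, assuming Schanuel's conjecture. Theorem~\ref{thm:uniform}(a) gives shared weights unconditionally, but does not give rational ones.

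Our tools are classical. Comparing iterated exponentials by their leading terms goes back at least to \citet{hardy}, and \citet{skolem} used growth rates of exponential expressions to represent ordinals. Storing a list in the powers of a large base also appears in \citet{xu}. Exact interpolation through a triangular matrix is standard \citep[see, e.g.,][]{hornik,zhang}. The dimension count behind Theorem~\ref{thm:uniform}(b) is the idea of \citet{sontag} and \citet{amir}, and we prove the one-parameter case that we need. What we have not found in earlier work is the use of growth rates as the inductive invariant linking a GNN to color refinement.

\section{Conclusion}

A single exponential neuron, repeated at every layer, reproduces the weak WL test on any finite family of fuzzy graphs, because different colors acquire different growth rates. This observation replaces the encodings and the approximation step of the original proof. Like the original theorem, the result concerns the unnormalized fuzzy Laplacian in exact real arithmetic. The features are very large, and we make no claim about training or numerical precision.

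\appendix

\section{Expressivity of the One-Neuron GNN}
\label{app:main}

\subsection{Equal colors give equal features}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The initial features are constant. Suppose that at layer $k$ all nodes of color $c$ have the same feature $h_c$. Grouping neighbors by color, the three inputs of the next layer at node $i$ are
\begin{equation}
\label{eq:inputs}
\sum_c\delta_{ic}h_c,\qquad \sum_c a_{ic}h_c,\qquad \sum_c b_{ic}h_c.
\end{equation}
They depend only on the signature of $i$, hence only on $C^{(k+1)}(i)$.
\end{proof}

\subsection{Different colors give different growth rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Regard the features of $\Gamma_x$ as functions of $x\ge1$, and let $x\to\infty$. Every feature is at least $1$, because the exponent in \eqref{eq:neuron} is nonnegative. We prove by induction on $k$:
\begin{quote}
$(\ast)$\quad For any two distinct colors $c,c'$ of round $k$, one of the ratios $h_c/h_{c'}$ and $h_{c'}/h_c$ is eventually at least $e^{\varepsilon x}$, for some $\varepsilon>0$.
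\end{quote}
Round $0$ has only one color. Assume $(\ast)$ for round $k$, and let $i,j$ have different colors at round $k+1$. By \eqref{eq:neuron} and \eqref{eq:inputs},
\begin{equation}
\label{eq:ratio}
\log\frac{h_i^{(k+1)}}{h_j^{(k+1)}}
=\sum_c\Big[(\delta_{ic}-\delta_{jc})\,xh_c+(a_{ic}-a_{jc})\,x^2h_c+(b_{ic}-b_{jc})\,x^3h_c\Big].
\end{equation}
The coefficients do not depend on $x$, and they are not all zero because the signatures differ. The ratio of any two of the functions $x^rh_c$ tends to $0$ or $\infty$: for equal colors it is a nonzero power of $x$, and for different colors the exponential in $(\ast)$ outgrows every power. The sum \eqref{eq:ratio} is therefore asymptotic to its fastest nonzero term, say $\lambda x^rh_c$. Exchanging $i$ and $j$ if necessary, we have $\lambda>0$. Since $x^rh_c\ge x$, the sum is eventually at least $\lambda x/2$. This proves $(\ast)$ for round $k+1$.

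In particular, nodes of different colors have different features for large $x$. Next, let $n_c(\G)$ count the nodes of $\G$ with color $c$ at round $T$. If the test separates $\G_1$ and $\G_2$ at that round, then
\[
\Gamma_x(\G_1)-\Gamma_x(\G_2)=\sum_c\big(n_c(\G_1)-n_c(\G_2)\big)\,h_c
\]
has a nonzero coefficient. By $(\ast)$, this sum too is asymptotic to its fastest nonzero term, so it is nonzero for large $x$. There are finitely many pairs of nodes, pairs of graphs and rounds $k\le T$, so every sufficiently large $x$ works for all of them. The converse implications are part (a).
\end{proof}

\subsection{Other activation functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix $x$ as in (b), and let $\sigma$ be the prescribed activation. On the given family, the $T$ layers evaluate $\exp$ at finitely many points $z_1<\dots<z_m$. Choose thresholds with $t_1<z_1<t_2<\dots<t_m<z_m$. For ReLU and $K>0$, the matrix $\big(\sigma(K(z_p-t_q))\big)_{p,q}$ is triangular with positive diagonal. For sigmoidal $\sigma$, it tends to such a matrix as $K\to\infty$. In both cases it is invertible for large $K$, so there are weights $w_q$ with
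\[
\sum_{q=1}^m w_q\,\sigma\big(K(z-t_q)\big)=e^{z}\qquad\text{for }z=z_1,\dots,z_m.
\]
Replace $\exp$ in \eqref{eq:neuron} by the left-hand side. The update becomes an MLP with one hidden layer and, layer by layer, no feature on the family changes.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The same substitution works for any other activation whose one-hidden-layer networks are universal approximators. Their vectors of values at $z_1,\dots,z_m$ form a dense linear subspace of $\mathbb{R}^m$, which must be all of $\mathbb{R}^m$.

\section{Expressivity on Infinite Families of Graphs}
\label{app:uniform}

\subsection{Choosing the parameters before the graphs}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By Theorem~\ref{thm:main}(a), we need only consider pairs that the test separates at round $T$. For such a pair, $\Gamma_x(\G_1)-\Gamma_x(\G_2)$ is a real analytic function of $x\in\mathbb{R}$, and by Theorem~\ref{thm:main}(b) it is not identically zero. Its zeros are therefore isolated and of finite order. Discarding the zeros for countably many pairs proves (a).

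For (b), there are finitely many pairs of underlying graphs, so it suffices to treat one. List one angle for each of their edges in a vector $\theta\in\mathbb{R}^{d-1}$, adding unused coordinates if there are fewer than $n(n-1)$ edges. The expression $F(\theta,x)=\Gamma_x(\G_1)-\Gamma_x(\G_2)$ defines an analytic function on $\mathbb{R}^{d-1}\times\mathbb{R}$. For $r\ge0$, let
\[
Z_r=\big\{(\theta,x):\ \partial_x^rF(\theta,x)=0,\ \ \partial_x^{r+1}F(\theta,x)\ne0\big\}.
\]
By the implicit function theorem, $Z_r$ is locally the graph of a smooth function $x=\xi(\theta)$. Hence $\bigcup_rZ_r$ is covered by the graphs of countably many smooth functions $\xi_1,\xi_2,\dots$, each defined on an open subset of $\mathbb{R}^{d-1}$.

Suppose that the test separates the pair with angles $\theta$, but $F(\theta,x_s)=0$ for $s=1,\dots,d$. These zeros have finite order, so each $(\theta,x_s)$ lies in some $Z_r$. Thus
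\[
(x_1,\dots,x_d)=\big(\xi_{m_1}(\theta),\dots,\xi_{m_d}(\theta)\big)
\]
for some indices $m_1,\dots,m_d$. All unsuccessful parameter vectors therefore lie in countably many smooth images of open subsets of $\mathbb{R}^{d-1}$. Each such image has measure zero in $\mathbb{R}^d$.
\end{proof}

\subsection{A bound on the size is necessary}

Suppose that a network with continuous updates and readout embeds graphs in $\mathbb{R}^d$. Consider the graphs made of $d+1$ disjoint edges with angles $0<\theta_1<\dots<\theta_{d+1}<\pi/4$. The colors of the first round determine the angles, so the test separates any two of these graphs. If the network did so too, it would define a continuous injection from a nonempty open subset of $\mathbb{R}^{d+1}$ into $\mathbb{R}^d$. By Brouwer's invariance of domain theorem, no such injection exists.

\end{document}
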